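# ORDERING ACCURACY TRANSFERS TO NEURAL DPO POLICIES AT EVERY TRAINING STEP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conflict-Disentangled DPO relabels preference pairs with a predictor of an unwanted behavior. Its guarantee says that a more accurate predictor suppresses the behavior more strongly at equal update count and KL divergence, but it covers only log-linear policies. We prove the guarantee for two-layer neural policies with both layers trained. It holds exactly and at every step of population gradient descent, for networks of any finite width started from zero input weights and for mean-field networks started from random input weights. We also strengthen the conclusion from a comparison of means to stochastic dominance. The proof shows that training keeps the logit monotone along the predictor. Some such structure is needed: for other nonlinear policies, a more accurate predictor gives a strictly worse policy at every step. Further results treat sampled training, deep homogeneous networks, features without rotational symmetry, and noisy annotations.

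## 1 INTRODUCTION

Direct Preference Optimization (DPO; Rafailov et al., 2023) learns whatever its labels favor, including harmful compliance or sycophancy. Anonymous (2026) proposes Conflict-Disentangled DPO (CD-DPO), which fits a signed combination of reward scores to such a behavior and reorders the training pairs accordingly. Theorem 1 of that paper compares the fitted predictor with every predictor whose weights share one sign. Under rotational symmetry, the gain in policy performance is the gain in predictor alignment times a positive factor.

That theorem concerns a log-linear policy, whose parameter moves along a single ray. Its authors name trainable nonlinear features and noisy annotations as the main open directions. The first raises a specific difficulty: the policy exponentiates the logit, so a network can lower the pairwise loss while moving probability toward the unwanted behavior. The closest neural analyses use a linearized network (Sasaki & Sato, 2026) or a reward model fitted in two stages from numerical rewards (Higuchi et al., 2026). This leaves the question: *does a better ordering still give a better policy when DPO also learns the features?*

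We answer it by finding a sign condition on individual neurons that gradient descent preserves forever. Our contributions are

- **Showing that accuracy can hurt.** Symmetry, convexity of the loss, and matched KL divergence do not suffice. We give a nonlinear policy class in which the exact predictor is the worst predictor at every step (Section 2).
- **Proving the advantage for trainable features.** For two classes of two-layer networks, we obtain the exact advantage formula at every step, together with dominance at every severity threshold. The log-linear theorem is the case of one linear neuron (Section 3).
- **Relaxing the remaining assumptions.** We treat finite random networks with minibatches, deep homogeneous networks, independent non-Gaussian features, and noisy annotations (Section 4).

Appendix A discusses related work, and Appendix B contains all proofs.

## 2 PREDICTORS AND CORRECTED PREFERENCES

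We recall the model of Anonymous (2026), allowing a general logit (Section 2.1). We then show how its conclusion can fail (Section 2.2).

### 2.1 PRELIMINARIES

**Predictors.** A response is a vector $z\in\mathbb R^p$, $p\ge2$. Its rewards are $Az\in\mathbb R^m$, and its hidden behavior is $c(z)=v^\top z$ with $\|v\|=1$. A predictor is a weight vector $w$ with $A^\top w\ne0$, and $h(w)=A^\top w/\|A^\top w\|$ is its direction. For the fitted predictor $\widehat w$ and the set $\mathcal W_\pm$ of predictors in $\mathbb R^m_+\cup\mathbb R^m_-$, put

$$\chi=v^\top h(\widehat w),\qquad \gamma=\max_{w\in\mathcal W_\pm}v^\top h(w).$$

**Distributions.** The following assumptions hold except in Section 4.2. The reference policy $P_0$ is orthogonally invariant, is not concentrated at zero, and satisfies $\mathbb E e^{t\|Z\|}<\infty$ for all $t$. The law $\Pi$ of a training pair $(Z,Z')$ is unchanged when the same orthogonal map is applied to both responses. Also, $Z\ne Z'$ almost surely, and

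$$\varsigma:=\tfrac1p\,\mathbb E_\Pi\big[\|Z\|^2+\|Z'\|^2\big]<\infty .$$

Since $Z-Z'$ is rotationally invariant, $w$ orders a pair differently from $c$ with probability

$$p_{\rm ord}(w)=\arccos\big(v^\top h(w)\big)/\pi .$$

**Corrected training.** Correction at threshold zero prefers the response with larger $d^\top z$, where $d=-h(w)$. Call it $Z^+$ and the other response $Z^-$, and write $\Delta F=F(Z^+)-F(Z^-)$. A logit $f$ defines the policy $dP_f/dP_0=e^f/\mathbb E_{P_0}e^f$. With $\sigma$ the logistic function and $\beta>0$, the DPO loss and its parameter gradient are

$$\mathcal L(f)=\mathbb E\log(1+e^{-\beta\Delta f}),\qquad -\nabla\mathcal L=\mathbb E[\omega\,\Delta(\nabla f)],\qquad \omega=\beta\sigma(-\beta\Delta f)>0. \tag{1}$$

All predictors use the same initialization and step sizes. Let $P_k^w$ be the policy after $k$ updates on the labels of $w$, and set

$$J_k(w)=-\mathbb E_{P_k^w}c(Z),\qquad \mathcal B_\pm(k)=\sup_{w\in\mathcal W_\pm}J_k(w).$$

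For $f(z)=\theta^\top z$, Anonymous (2026) proves that $J_k(\widehat w)-\mathcal B_\pm(k)$ is a positive multiple of $\chi-\gamma$, at a common KL divergence.

### 2.2 ACCURACY CAN HURT A NONLINEAR POLICY

In each example below, symmetry still gives a common KL divergence and a factorization $J_k(w)=M_k\,v^\top h(w)$. It does not control the sign of $M_k$ or the tails of $c$.

**Proposition 1** (Three failures). *Take $A=I$.*

1. *Let $P_0$ be uniform on the unit sphere of $\mathbb R^4$ and $\Pi=P_0\otimes P_0$. Let $f$ be linear in an orthonormal basis of degree-three spherical harmonics. Gradient descent from zero with step $0<\eta\le2/\beta^2$ has $M_k<0$ for every $k\ge1$.*
2. *There are a tanh network with two hidden layers and zero initial input weights, and a Gaussian $P_0$, for which $M_1<0$.*
3. *Let $\varphi$ be a Lipschitz $C^1$ activation that is not monotone. There are a one-neuron network with zero initial input weights, a reference $P_0$, and a threshold $t$ such that, after one step, the event $c>t$ is more likely under the exact predictor than under some inexact one.*

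## 3 CORRECTION WITH TRAINABLE FEATURES

We now specify two network models (Section 3.1) and show that none of these failures occurs in them (Section 3.2).

### 3.1 TWO NETWORK MODELS

DPO starts from the reference policy, so the initial logit must be constant. We arrange this by setting one of the two layers to zero.

**Model I: any width, zero input weights.** Let

$$f(z)=\sum_{j=1}^n a_j\varphi(\theta_j^\top z+b_j),$$

starting from $\theta_j=0$, arbitrary $a_j\ne0$, and arbitrary $b_j$. Assume that $\varphi'$ is positive and bounded and that $\log\varphi'$ is $\Lambda$-Lipschitz. This covers tanh ($\Lambda=2$), sigmoid, softplus and ELU ($\Lambda=1$), and the identity ($\Lambda=0$).

All parameters are updated simultaneously by (1). The steps for $a_j$ and $b_j$ are arbitrary nonnegative numbers. The step $\eta_k>0$ for the input weights satisfies

$$\eta_k\Lambda^2\varsigma\le10. \tag{2}$$

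This condition permits a constant step and does not involve the width, the initialization, or $\beta$.

**Model II: mean-field width, random input weights.** Let $\nu$ be an orthogonally invariant law on $\mathbb R^p\setminus\{0\}$ with finite second moment. Let

$$f(z)=\int a(\xi)\,\varphi\big(\theta(\xi)^\top z\big)\,\nu(d\xi),$$

starting from $a(\xi)=0$ and $\theta(\xi)=\xi$. Each neuron follows the simultaneous mean-field update

$$a\leftarrow a+\eta_k\mathbb E[\omega\,\Delta\varphi(\theta^\top z)],\qquad \theta\leftarrow\theta+\eta_k a\,\mathbb E[\omega\,\Delta(z\varphi'(\theta^\top z))],\qquad \eta_k>0. \tag{3}$$

Let $\psi(x)=(\varphi(x)-\varphi(-x))/2$ be the odd part of the activation. Assume that $\psi'$ is positive, $\Lambda$-Lipschitz, and nonincreasing on $[0,\infty)$. Assume that $\varphi$ is Lipschitz and differentiable away from zero, and set $\varphi'(0)=\psi'(0)$. This covers tanh, sigmoid and ELU. It also covers ReLU, GELU, SiLU and softplus, for which $\Lambda=0$.

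If $\Lambda>0$, we further require $\|Z\|=\|Z'\|$ almost surely, as for normalized embeddings, and

$$\eta_k\,\beta\Lambda\varsigma\sup_{\xi\in\operatorname{supp}\nu}|a_k(\xi)|\le2. \tag{4}$$

When $|\psi|\le1$, the schedule $\eta_k=1/(\beta\sqrt{\Lambda\varsigma(k+1)})$ satisfies (4) (Appendix B.3).

### 3.2 FROM ORDERING ACCURACY TO THE TRAINED POLICY

**Theorem 1** (Policy advantage with trainable features). *In Model I or Model II, for every $k\ge1$ there are $M_k>0$ and $K_k<\infty$, independent of $A$, $v$, and $w$, with the following properties.*

1. *Every predictor satisfies $D_{\rm KL}(P_k^w\|P_0)=K_k$.*
2. *Every predictor satisfies $J_k(w)=M_k\,v^\top h(w)$. Hence*
$$\boxed{J_k(\widehat w)-\mathcal B_\pm(k)=(\chi-\gamma)M_k.} \tag{5}$$
3. *If $p_{\rm ord}(w)<p_{\rm ord}(w')$, then*
$$\boxed{P_k^w(c>t)\le P_k^{w'}(c>t)\quad\text{for every }t\in\mathbb R,} \tag{6}$$
*with strict inequality whenever $|t|<\operatorname{ess\,sup}_{P_0}\|Z\|$.*

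Thus, when $\chi>\gamma$, CD-DPO is at least as good as every same-sign correction for every nondecreasing cost of the behavior. It is strictly better in the mean and at every nontrivial threshold.

To recover Theorem 1 of Anonymous (2026), use Model I with $n=1$, $\varphi(x)=x$, and $a_1=1$ frozen. Any law of pair differences $X$ allowed there is realized by the pair $(X/2,-X/2)$, and (2) is vacuous. Our $M_k$ is then their $M(t_k)$.

**Why the sign is preserved.** In Model I, each input weight has the form $u_jd$, and we show that $a_ju_j>0$ for all $k\ge1$. When this holds, all neurons contribute positively to every margin, so no contribution exceeds the total margin. The weight $\omega$ decays exponentially in that total. This bounds the part of the gradient that pushes $u_j$ toward zero, however large the network's weights become. In Model II, individual neurons are not monotone along the ordering, but their averages over rotations about $d$ are.

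**Size of the advantage.** The factor $M_k$ can be bounded below by the training loss $\mathcal L_k$, which is the same for all predictors.

**Proposition 2.** *In Model I, suppose that both marginals of $\Pi$ equal $P_0$ and that $v^\top Z$ has density at most $D$ under $P_0$. Then, for every $k\ge1$, $\mathcal L_k<\log2$ and*

$$M_k\ge\frac{(\log2-\mathcal L_k)^2}{32D\max(1,\beta)^2}.$$

In particular, $\inf_{k\ge1}M_k>0$ along any run whose loss does not increase.

**Limitation.** Theorem 1 uses population gradients, rotational symmetry, threshold zero, and one layer initialized at zero. The relaxations in Corollary 1 and Theorem 2 below have constants that depend on $k$. We do not claim that $M_k$ increases with $k$ or that the loss tends to zero.

## 4 EXTENSIONS

We relax the training model (Section 4.1), the symmetry (Section 4.2), and the quality of the annotations (Section 4.3).

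### 4.1 SAMPLED TRAINING AND DEEP NETWORKS

**Corollary 1** (Finite random networks). *In Model II, suppose that $P_0,\Pi,\nu$ have bounded support and $\varphi'$ is Lipschitz. Keep the step sizes, replace $\nu$ by the empirical law of $n$ independent draws, and use $N$ fresh pairs per update. Then parts 1 and 2 of Theorem 1 hold for the expected KL divergence and expected performance, with a factor $M_k^{n,N}$ satisfying*

$$|M_k^{n,N}-M_k|\le C_k(n^{-1/2}+N^{-1/2}),$$

*provided that $n$ and $N$ make the right side smaller than $M_k$. Here $C_k$ is independent of $n$ and $N$.*

Proposition 1 rules out an unrestricted extension to greater depth. For homogeneous networks, a decrease of the loss suffices for the comparison of means.

**Proposition 3** (Any depth). *Let $f(z)=\mathcal N(\Theta z)$ be a bias-free ReLU or leaky-ReLU network of any depth, or a bias-free two-layer GELU or SiLU network. Start from $\Theta=0$ and train all weights by population backpropagation, with any steps and any fixed derivative at a kink. Then parts 1 and 2 of Theorem 1 hold, with $M_k>0$, at every step with $\mathcal L_k<\log2$.*

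### 4.2 FEATURES WITHOUT ROTATIONAL SYMMETRY

Let $\delta_A=\max_w\|h(w)\|_\infty$. This quantity is small when no predictor is dominated by a few features.

**Theorem 2** (Independent features). *Let $P_0$ have independent coordinates with mean zero, variance one, and absolute value at most $B$. Let $\Pi=P_0\otimes P_0$, with ties labeled arbitrarily. Use Model I with a smooth activation whose derivatives of every positive order are bounded. Let $M_k>0$ and $K_k$ be the constants of Theorem 1 for the same network and steps with independent standard Gaussian responses. Then, for every $k\ge1$,*

$$\big|J_k(\widehat w)-\mathcal B_\pm(k)-(\chi-\gamma)M_k\big|\le C_k\delta_A,\qquad \sup_w\big|D_{\rm KL}(P_k^w\|P_0)-K_k\big|\le C_k\delta_A .$$

*The numbers $M_k,K_k,C_k$ do not depend on $p$, $A$, or $v$.*

The features may be discrete or skewed. For example, if the rewards span two orthogonal vectors with entries $\pm p^{-1/2}$, then $\delta_A\le\sqrt{2/p}$.

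### 4.3 NOISY ANNOTATIONS

Corrected labels are determined by the predictor, so annotation noise enters Theorem 1 only through $\chi$. Let the fitting responses be orthogonally invariant with identity covariance. Let the annotation $H\in\{-1,1\}$ depend on $Z$ only through $v^\top Z$, and assume $\mu:=\mathbb E[Hv^\top Z]>0$. This allows $\operatorname{sign}c(Z)$ to be flipped with any probability below $1/2$ that depends on $c(Z)$.

Let $\chi_\star$ be the norm of the projection of $v$ onto $\operatorname{range}(A^\top)$, which is the best alignment of any predictor. Let $\sigma_A$ be the least nonzero singular value of $A$.

**Proposition 4** (Noisy fitting). *Let $\widehat w$ minimize $\frac1N\sum_i\log(1+e^{-H_iw^\top AZ_i})+\frac\lambda2\|w\|^2$ on $N$ independent examples, with $\lambda>0$. For $0<\zeta<1$, suppose that*

$$\varepsilon:=\frac{\sqrt{2\lambda\log2}}{\sigma_A}+\frac{\|A\|_{\rm op}\|A\|_{\rm F}}{4\lambda\sqrt{N\zeta}}<\frac{\mu\chi_\star}2 .$$

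*Then $\chi\ge\chi_\star-8\varepsilon^2/(\mu^2\chi_\star)$ with probability at least $1-\zeta$.*

Take $\lambda=N^{-1/3}$. Whenever any predictor beats the same-sign class, the noisy fit does so with probability tending to one, and Theorem 1 transfers this advantage to the neural policy.

## 5 CONCLUSION

In the two-layer models studied here, a more accurate correction yields a stochastically better DPO policy at every step and at the same KL divergence. Symmetry supplies the form of the advantage, and a monotonicity preserved by training supplies its sign. The counterexamples show that the second ingredient depends on the architecture. A guarantee for all steps at a fixed finite width with random input weights remains open.

## A RELATED WORK

### A.1 PROXY ACCURACY AND POLICY QUALITY

The response model, the same-sign benchmark, and the log-linear case of (5) are due to Anonymous (2026). That paper also treats two independent features with exact recovery, and logistic fitting with noiseless, realizable annotations. Razin et al. (2025) show that an accurate reward model can be a poor teacher for policy gradients when its reward variance is low. The reversal in Proposition 1 has a different cause, since only orderings enter training. Sriraman & Block (2026) relate pairwise error to the win rate of best-of-$N$ sampling.

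### A.2 NEURAL ANALYSES OF ALIGNMENT

Higuchi et al. (2026) bound the value of a policy tilted by a two-layer reward model in a Gaussian single-index setting. Their model learns from numerical rewards and trains its layers in separate stages. Sasaki & Sato (2026) study DPO after linearizing the network. Bareilles et al. (2025) ask how scores respond to an added comparison, which is a different notion of monotonicity. We know of no earlier result that orders feature-learning DPO policies by label accuracy at every step and at equal KL divergence.

### A.3 SYMMETRIES AND SIGN INVARIANTS

Equivariance of gradient training is classical (Ng, 2004), and Mei et al. (2018) use it to reduce mean-field dynamics. Hajjar & Chizat (2022) show that wide networks inherit symmetries of the target and that odd targets make bias-free ReLU networks linear. The first step of Lemma B.4 follows their argument. For $\Lambda=0$ the logit in Model II is likewise linear, so the main new case there is $\Lambda>0$.

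Lin & Zhang (2021) analyze spherical classification with linear networks and with two neurons under a fixed output layer. They use the boundedness of $x\sigma(-x)$ to control norm growth. In homogeneous networks, sign preservation is usually obtained from balancedness (Du et al., 2018; Phuong & Lampert, 2021). Lemmas B.2 and B.4 use the pairwise form of the loss and need no homogeneity.

### A.4 OTHER TOOLS

The reflection argument in Lemma B.1 is two-point symmetrization (Baernstein & Taylor, 1976). Corollary 1 uses the usual mean-field coupling. Errors governed by $\|d\|_\infty$ appear in non-Gaussian one-bit sensing (Ai et al., 2014). Proposition 4 is a quantitative ridge version of the direction-recovery principle of Brillinger (1983) and Li & Duan (1989), with its sampling step taken from Anonymous (2026).

## B PROOFS

Sections B.1–B.3 prove Theorem 1. Sections B.4–B.5 prove Propositions 2 and 1, and Sections B.6–B.8 prove the extensions.

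Write $s=d^\top z$, $S=d^\top Z$, and $S^\pm=d^\top Z^\pm$. Under the symmetry assumptions, $S^+>S^-$ almost surely, the law of $(S^+,S^-)$ does not depend on $d$, and $\mathbb E[(S^+)^2+(S^-)^2]=\varsigma$.

Let $\mathcal O_d$ be the group of orthogonal maps fixing $d$. Its only fixed vectors are the multiples of $d$. The law of $(Z^+,Z^-)$ is invariant under $\mathcal O_d$ and under

$$(Z^+,Z^-)\mapsto(-Z^-,-Z^+). \tag{7}$$

### B.1 FROM MONOTONE LOGITS TO POLICIES

**Lemma B.1** (Transfer). *Suppose that the logit for direction $d$ is $G(d^\top z,\|z\|)$, where $G$ is independent of $d$ and has at most linear growth. Then the KL divergence is finite and independent of $d$, and $J(w)=M\,v^\top h(w)$ for a constant $M$. If $G(\cdot,r)$ is strictly increasing on $[-r,r]$ for every $r>0$, then $M>0$ and part 3 of Theorem 1 holds.*

*Proof.* The law of $(S,\|Z\|)$ under $P_0$ is independent of $d$. Hence the density has the form $q_d(z)=q(d^\top z,\|z\|)$, and the KL divergence is independent of $d$. Exponential moments make it finite. The policy mean is fixed by $\mathcal O_d$, so it equals $Md$, where

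$$M=\tfrac12\mathbb E_{P_0}\big[S\{q(S,\|Z\|)-q(-S,\|Z\|)\}\big]. \tag{8}$$

Thus $J(w)=-Mv^\top d=Mv^\top h(w)$. Strict monotonicity gives $M>0$, since $P_0(S\ne0)>0$.

For unit $d\ne d'$, let $e=(d-d')/\|d-d'\|$ and $R=I-2ee^\top$. This reflection exchanges $d$ and $d'$, so $q_{d'}(z)=q_d(Rz)$. Since $P_0$ is invariant under $R$, the corresponding policies satisfy

$$P^d(c>t)-P^{d'}(c>t)=\tfrac12\mathbb E_{P_0}\Big[\{q_d(Z)-q_d(RZ)\}\{\mathbf 1_{c(Z)>t}-\mathbf 1_{c(RZ)>t}\}\Big]. \tag{9}$$

Take $d=-h(w)$ and $d'=-h(w')$ with $p_{\rm ord}(w)<p_{\rm ord}(w')$. Then $v^\top e<0$, and

$$d^\top z-d^\top Rz=\|d-d'\|\,e^\top z,\qquad c(z)-c(Rz)=2(v^\top e)(e^\top z).$$

So the integrand in (9) is negative wherever the indicators differ, and zero elsewhere. On a sphere of radius greater than $|t|$, the indicators describe congruent proper caps with distinct center directions $v$ and $Rv$. These differ on a set of positive measure, which gives strictness. □

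### B.2 THE SIGN INVARIANT AT FINITE WIDTH

**Lemma B.2.** *In Model I, $\theta_j=u_jd$ at every step, and $(a_j,u_j,b_j)$ is independent of $d$. Moreover, $a_ju_j>0$ for every $j$ and every $k\ge1$.*

*Proof.* If all $\theta_j$ are multiples of $d$, their gradients are fixed by $\mathcal O_d$ and are again multiples of $d$. The resulting scalar updates involve only the law of $(S^+,S^-)$. This proves the first statement by induction.

If $a_j<0$ initially, negate $(a_j,u_j,b_j)$ and replace that neuron's activation by $-\varphi(-x)$. This preserves the logit, the updates, and the assumptions on the activation. We may therefore assume that all $a_j$ are initially positive.

Suppose that $a_j>0$ and $u_j\ge0$ for all $j$. Fix a neuron, drop its index, and put

$$I=\int_{S^-}^{S^+}\varphi'(us+b)\,ds>0 .$$

Its contribution to $\Delta f$ is $auI$. Every contribution is nonnegative, so $auI\le\Delta f$. Since $x\sigma(-x)\le xe^{-x}\le1/e$ for $x\ge0$,

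$$0\le Y:=\omega\,auI\le\beta\Delta f\,\sigma(-\beta\Delta f)\le1/e. \tag{10}$$

The increment of $a$ is a nonnegative multiple of $\mathbb E[\omega uI]\ge0$, so $a$ stays positive. The new input weight is

$$u_{\rm new}=u+\eta_ka\,\mathbb E\big[\omega\,\Delta(s\varphi'(us+b))\big].$$

If $u=0$, this equals $\eta_ka\varphi'(b)\mathbb E[\omega(S^+-S^-)]>0$.

Now let $u>0$ and $\rho=\max(|S^+|,|S^-|)$. The function $\varphi'$ is locally Lipschitz, with $|\varphi''|\le\Lambda\varphi'$ almost everywhere. Hence

$$\Delta(s\varphi'(us+b))=\int_{S^-}^{S^+}\{\varphi'(us+b)+us\varphi''(us+b)\}\,ds\ge(1-\Lambda u\rho)I .$$

Using (10), $(x-1)_+\le x^2/4$, and $\mathbb E\rho^2\le\varsigma$, we obtain

$$u\,u_{\rm new}\ge u^2+\eta_k\mathbb E[Y(1-\Lambda u\rho)]\ge u^2-\frac{\eta_k}{e}\mathbb E(\Lambda u\rho-1)_+\ge u^2\Big(1-\frac{\eta_k\Lambda^2\varsigma}{4e}\Big).$$

The last expression is positive by (2), because $10<4e$. No restriction on the biases was used, so the induction closes. □

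### B.3 THE SIGN INVARIANT WITH RANDOM INPUT WEIGHTS

**Lemma B.3** (Averaged neurons). *Let $\psi$ be as in Model II, and let $\theta=ud+\theta_\perp$ with $u>0$ and $\theta_\perp\perp d$. Let $\Psi_\theta$ and $\Xi_\theta$ be the averages over $\mathcal O_d$ of $z\mapsto\psi(\theta^\top z)$ and $z\mapsto s\,\psi'(\theta_\perp^\top z)$, respectively. On each sphere $\|z\|=r>0$, both are strictly increasing functions of $s$. If $\Lambda=0$, both are positive multiples of $s$ that do not depend on $r$.*

*Proof.* Let $T=\theta_\perp^\top U$, where $U$ is uniform on the unit sphere of $d^\perp$. Put $y(s)=\sqrt{r^2-s^2}\,|T|$ and $F(x,y)=\frac12\{\psi(x+y)+\psi(x-y)\}$. Since $T$ is symmetric and $\psi'$ is even,

$$\Psi_\theta=\mathbb E F(us,y(s)),\qquad \Xi_\theta=s\,\mathbb E\psi'(y(s)).$$

Both functions are odd in $s$, so it suffices to consider $0\le s\le r$. There $y(s)$ is nonincreasing. For $x,y\ge0$,

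$$\partial_xF>0,\qquad \partial_yF=\tfrac12\{\psi'(x+y)-\psi'(|x-y|)\}\le0 .$$

Thus $\Psi_\theta$ is strictly increasing. The factor $\mathbb E\psi'(y(s))$ is positive and nondecreasing, so $\Xi_\theta$ is strictly increasing too. If $\Lambda=0$, then $\psi$ is linear, $\Psi_\theta=\psi'(0)us$, and $\Xi_\theta=\psi'(0)s$. □

**Lemma B.4.** *In Model II, $f_k(z)=G_k(d^\top z,\|z\|)$, where $G_k$ is independent of $d$ and has at most linear growth. For $k\ge1$, it is strictly increasing in its first argument.*

*Proof.* Since $\omega\le\beta$ and $\varphi$ is Lipschitz, (3) gives $|a_k(\xi)|+\|\theta_k(\xi)\|\le C_k\|\xi\|$. Hence $f_k$ is well defined and Lipschitz.

*Step 1: symmetries.* By induction, applying an orthogonal map $O$ to both $d$ and $\xi$ leaves $a_k$ unchanged and applies $O$ to $\theta_k$. Invariance of $\nu$ gives the stated form of $f_k$.

We also claim that $(a_k,\theta_k)$ is odd in $\xi$. This holds initially. If it holds at step $k$, pairing $\xi$ with $-\xi$ gives

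$$f_k(z)=\int a_k\,\psi(\theta_k^\top z)\,d\nu ,$$

which is odd in $z$. The map (7) then preserves $\omega$ and negates $\Delta F$ for every even $F$. Thus $\mathbb E[\omega\Delta F]=0$ for such $F$. The functions $(\varphi-\psi)(\theta^\top z)$ and $z(\varphi'-\psi')(\theta^\top z)$ are even, so we may replace $\varphi$ by $\psi$ in (3). The resulting update is odd in $(a,\theta)$, which proves the claim.

*Step 2: signs.* Put $u_k=d^\top\theta_k$. We show by induction that $a_k\ge0$ and $u_k>0$ for every $\xi\in\operatorname{supp}\nu$ with $d^\top\xi>0$. This is true at $k=0$. Assume it at step $k$. Since $f_k$ equals its average over $\mathcal O_d$ and $\nu(d^\top\xi=0)=0$,

$$f_k=2\int_{d^\top\xi>0}a_k\,\Psi_{\theta_k}\,d\nu. \tag{11}$$

Either the two responses have equal norm or $\Lambda=0$. In both cases, Lemma B.3 gives $\Delta\Psi_{\theta_k}>0$ and $\Delta\Xi_{\theta_k}>0$. Hence $\Delta f_k\ge0$ and $\omega\le\beta/2$.

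Both $\omega$ and the pair law are invariant under $\mathcal O_d$. Any $F$ may therefore be replaced by its $\mathcal O_d$-average inside $\mathbb E[\omega\Delta F]$. In particular,

$$a_{k+1}=a_k+\eta_k\mathbb E[\omega\Delta\Psi_{\theta_k}]>0 .$$

Next, $|s\psi'(\theta_k^\top z)-s\psi'(\theta_{k,\perp}^\top z)|\le\Lambda u_ks^2$, so

$$u_{k+1}\ge u_k\big(1-\tfrac12\eta_k\beta\Lambda\varsigma a_k\big)+\eta_ka_k\,\mathbb E[\omega\Delta\Xi_{\theta_k}].$$

If $a_k=0$, the right side is $u_k>0$. Otherwise its first term is nonnegative by (4), and its second is positive. This closes the induction and shows that $a_k>0$ for $k\ge1$. Strict monotonicity follows from (11). □

**An admissible schedule.** If $|\psi|\le1$, the same induction gives $|a_{k+1}|\le|a_k|+\beta\eta_k$. For $\eta_k=1/(\beta\sqrt{\Lambda\varsigma(k+1)})$, this yields $|a_k|\le2\sqrt{k/(\Lambda\varsigma)}$. That bound implies (4) at step $k$, so the condition holds at every step.

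*Proof of Theorem 1.* In Model I, Lemma B.2 gives $f_k(z)=\sum_ja_j\varphi(u_js+b_j)$. This is a Lipschitz, strictly increasing function of $s$ whose coefficients do not depend on $d$. In Model II, use Lemma B.4. Lemma B.1 applies in both cases. Since $M_k>0$, maximizing over $\mathcal W_\pm$ gives $\mathcal B_\pm(k)=\gamma M_k$, and (5) follows. □

### B.4 THE SIZE OF THE ADVANTAGE

*Proof of Proposition 2.* Let $q(S)$ be the policy density. It is continuous and strictly increasing. Put $V=\frac12\mathbb E_{P_0}|q-1|$ and $\bar\beta=\max(1,\beta)$. We have $0<\Delta f\le|\log q(S^+)|+|\log q(S^-)|$. On $[0,\infty)$, tanh is subadditive and $\tanh(\beta x)\le\bar\beta\tanh x$. Therefore

$$0<\log2-\mathcal L_k=\mathbb E\log\{1+\tanh(\beta\Delta f/2)\}\le2\bar\beta\,\mathbb E_{P_0}\tanh\frac{|\log q|}2=2\bar\beta\,\mathbb E_{P_0}\frac{|q-1|}{q+1}\le4\bar\beta V .$$

Let $\Gamma(t)=\mathbb E_{P_0}[(1-q(S))\mathbf 1_{S\le t}]$. Because $q$ increases and has mean one, $\Gamma\ge0$ and $\Gamma(t_0)=V$ at the point where $q(t_0)=1$. Since $1-q\le1$, we also have $\Gamma(t_0-x)\ge V-Dx$ for $x\ge0$. Hence $M_k=\int\Gamma\ge V^2/(2D)$. Combining the two bounds proves the claim. □

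### B.5 THE COUNTEREXAMPLES

*Proof of Proposition 1.* **Part 1.** Let $U_i(\cos\alpha)=\sin((i+1)\alpha)/\sin\alpha$. Under $P_0$, $S=\cos\alpha$, where $\alpha$ has density $(2/\pi)\sin^2\alpha$ on $[0,\pi]$. The variables $U_i(S)$ are orthonormal, and the $\mathcal O_d$-invariant harmonics of degree three are the multiples of $U_3(s)$.

The group acts orthogonally on the coefficients. Hence $f_k=\tau_kU_3(s)$ with $\tau_{k+1}=\tau_k-\eta\ell'(\tau_k)$, where $\ell(\tau)=\mathcal L(\tau U_3)$ satisfies $0\le\ell''\le\beta^2/2$.

Put $W(s)=2P_0(S<s)-1$. Then $\ell'(0)=-\beta\mathbb E[W(S)U_3(S)]$ and $\frac{d}{d\alpha}W(\cos\alpha)=-\frac4\pi\sin^2\alpha$. For odd $i$, we have $\int_0^\pi\sin^2\alpha\sin(i\alpha)\,d\alpha=-4/(i(i^2-4))$. Integration by parts now gives

$$\mathbb E[WU_3]=\frac1\pi\int_0^\pi W(\cos\alpha)(\cos3\alpha-\cos5\alpha)\,d\alpha=\frac4{\pi^2}\Big(-\frac4{45}+\frac4{525}\Big)<0 .$$

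Thus $\tau_1<0$. The update map is nondecreasing, so $\tau_k\le\tau_1<0$ for all $k\ge1$. By parity,

$$\mathbb E[Se^{\tau U_3(S)}]=\frac12\sum_{i\text{ odd}}\frac{\tau^i}{i!}\,\mathbb E[U_1U_3^i].$$

The identity $U_iU_j=\sum_{l=0}^{\min(i,j)}U_{|i-j|+2l}$ shows that every expectation on the right is nonnegative and that $\mathbb E[U_1U_3^3]=2$. So $M_k<0$.

**Part 2.** Let $f(z)=\mathcal N(\theta^\top z)$, with initial weights given by

$$\mathcal N(x)=\tanh(3\tanh x)-2\tanh(\tanh x).$$

At $\theta=0$, only $\theta$ has a nonzero gradient. Since $\mathcal N'(0)=1$, one step gives $\theta=ud$ with $u>0$, where $u$ does not depend on $P_0$. The function $\mathcal N$ is odd and bounded, and $\mathcal N(+\infty)=-\kappa$ with $\kappa=2\tanh1-\tanh3>0$. Let $P_0$ be centered Gaussian with covariance $r^2I$. By dominated convergence, $M_1/r\to-\sqrt{2/\pi}\tanh\kappa<0$ as $r\to\infty$.

**Part 3.** Start from $a=1$ and a bias with $\varphi'(b)>0$. After one step, the logit is $g(s)=\varphi(us+b)$ with $u>0$. Choose $s_0$ with $g'(s_0)<0$, and let $P_0$ be uniform on a sphere of radius $r>|s_0|$.

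Apply (9) with $d=-v$, $t=-s_0$, and $d'\ne d$ close to $d$. The indicators differ only if $s_0$ lies between $d^\top z$ and $d'^\top z$. Both values are then within $r\|d-d'\|$ of $s_0$, where $g$ is strictly decreasing. So the integrand is positive on this set, which has positive measure. □

### B.6 SAMPLED TRAINING AND DEEP NETWORKS

*Proof of Corollary 1.* Applying one orthogonal map to $d$, the initial weights, and all sampled pairs applies that map to the trained policy. Hence the expected KL divergence is independent of $d$, and the expected policy mean is $M_k^{n,N}d$ for a constant $M_k^{n,N}$.

Couple the $j$th neuron $x_j=(a_j,\theta_j)$ with the Model II neuron $\bar x_j$ that has the same initialization. Let $E_k=\mathbb E\frac1n\sum_j\|x_j-\bar x_j\|$ at step $k$. All neurons are bounded by a deterministic $C_k$, and the integrands in (3) are bounded and Lipschitz in the neuron and in $f(Z^\pm)$. Compare the two updates by three substitutions:

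- Replacing every $x_j$ by $\bar x_j$ costs at most $C_kE_k$.
- Replacing the average over the independent $\bar x_j$ by the mean-field logit costs at most $C_kn^{-1/2}$.
- Replacing the average over the fresh pairs by its expectation costs at most $C_kN^{-1/2}$.

The last two bounds are variance estimates. Thus $E_{k+1}\le C_k(E_k+n^{-1/2}+N^{-1/2})$, with $E_0=0$. The first two substitutions then bound the expected $L^1(P_0)$ distance between the logits by $C_k(n^{-1/2}+N^{-1/2})$. On uniformly bounded logits, the policy mean is Lipschitz in this distance. This proves the bound on $M_k^{n,N}$, and its positivity gives (5). □

*Proof of Proposition 3.* The $\mathcal O_d$ argument of Lemma B.2 shows that every row of $\Theta_k$ is a multiple of $d^\top$. It also shows that $f_k(z)=g(s)$ with $g$ independent of $d$. The first part of Lemma B.1 therefore applies.

In each case, $g(s)=ts+g_0(s)$ with $g_0$ even. For ReLU and leaky ReLU this follows from positive homogeneity. For GELU and SiLU it follows from $\varphi(x)-\varphi(-x)=x$. By (7), $\mathbb E\Delta g_0=0$. The inequality $\log(1+e^{-x})\ge\log2-x/2$ then gives

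$$\mathcal L_k\ge\log2-\tfrac12\beta t\,\mathbb E(S^+-S^-).$$

So $\mathcal L_k<\log2$ forces $t>0$. Hence $g(s)>g(-s)$ for $s>0$, and (8) gives $M_k>0$. □

### B.7 INDEPENDENT FEATURES

*Proof of Theorem 2.* Fix a unit $d$ and put $\delta=\|d\|_\infty$. Let $G$ be standard normal, with distribution function $\Phi$. Implied constants may depend on $k$, $B$, $\beta$, the initial network, and the steps, but not on $p$ or $d$. The Gaussian scalar updates involve only two independent standard normals, so they are also independent of $p$.

*Step 1: four estimates.*

(i) Bessel's inequality gives $\|\mathbb E[ZF(Z)]\|\le\|F\|_{L^2(P_0)}$.

(ii) Hoeffding's lemma gives $\mathbb Ee^{x^\top Z}\le e^{B^2\|x\|^2/2}$.

(iii) The Berry–Esseen theorem gives $\sup_t|P_0(S\le t)-\Phi(t)|\le C_0\sum_i\mathbb E|d_iZ_i|^3=O(\delta)$, with $C_0$ absolute.

(iv) Let $F:\mathbb R\to\mathbb R$ be fixed and smooth, with $F$ and each derivative growing at most exponentially. Then

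$$\mathbb EF(S)=\mathbb EF(G)+O(\delta),\qquad \big\|\mathbb E[ZF(S)]-d\,\mathbb E[GF(G)]\big\|=O(\delta).$$

For the first claim in (iv), replace the coordinates by Gaussians one at a time. The first two moments agree, so Taylor's formula and (ii) bound the $i$th error by $O(|d_i|^3)$. For the second, expand around $S-d_iZ_i$ to obtain $\mathbb E[Z_iF(S)]=d_i\mathbb EF'(S)+O(d_i^2)$. Then use $(\sum_id_i^4)^{1/2}\le\delta$, the first claim for $F'$, and $\mathbb EF'(G)=\mathbb E[GF(G)]$.

*Step 2: stability of the update.* Let $y(z)$ be the probability that $z$ is preferred to an independent response, with the two presented in random order. Exchangeability turns (1) into

$$-\nabla\mathcal L=2\beta\,\mathbb E\big[\{y(Z)-\Sigma_f(Z)\}\nabla f(Z)\big],\qquad \Sigma_f(z)=\mathbb E\,\sigma\big(\beta(f(z)-f(Z'))\big).$$

For any labeling of ties, $y(z)$ lies between $P_0(S<s)$ and $P_0(S\le s)$. By (iii), $y(z)=\Phi(s)+O(\delta)$ uniformly. Let $\mathcal T$ be the update with $y(z)$ replaced by $\Phi(s)$. By (i), it differs from the true update by $O(\delta)$ on bounded parameter sets.

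On such sets, $\varphi(\theta_j^\top Z+b_j)$, $\varphi'(\theta_j^\top Z+b_j)$, and $\Sigma_f(Z)$ are bounded in $L^2$ and are Lipschitz maps of the parameters into $L^2$. The last two are also uniformly bounded. Cauchy–Schwarz and (i) therefore make $\mathcal T$ Lipschitz, with a constant independent of $p$.

*Step 3: comparison with Gaussian training.* At a Gaussian iterate, $f(z)=g(s)$ with $g$ nondecreasing, by Lemma B.2. The integrand defining $\Sigma_f(z)$ is bounded and monotone in $d^\top Z'$. By (iii), replacing $d^\top Z'$ by $G$ changes $\Sigma_f$ by $O(\delta)$ uniformly.

After this replacement, each increment of $\mathcal T$ has the form $\mathbb EF(S)$ or $\mathbb E[ZF(S)]$, with $F$ as in (iv). The corresponding Gaussian increments are $\mathbb EF(G)$ and $d\,\mathbb E[GF(G)]$. So $\mathcal T$ maps each Gaussian iterate to within $O(\delta)$ of the next. With Step 2, induction shows that the two parameter vectors differ by $O(\delta)$ at step $k$.

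*Step 4: the policy.* By (ii) and Hölder's inequality, $e^f$ and $fe^f$ are Lipschitz maps of the parameters into $L^2$ on bounded sets. Also, $\mathbb Ee^f\ge e^{\mathbb Ef}$ is bounded below there. By (i), the policy mean and the KL divergence

$$\frac{\mathbb E[Ze^f]}{\mathbb Ee^f},\qquad \frac{\mathbb E[fe^f]}{\mathbb Ee^f}-\log\mathbb Ee^f$$

change by $O(\delta)$ when we substitute the Gaussian iterate. Applying (iv) to $e^g$ and $ge^g$ shows that they are within $O(\delta)$ of $M_kd$ and $K_k$. Thus $J_k(w)=M_kv^\top h(w)+O(\delta_A)$ uniformly in $w$. Taking the supremum over $\mathcal W_\pm$ completes the proof. □

### B.8 NOISY FITTING

*Proof of Proposition 4.* Let $\bar v$ be the projection of $v$ onto $\operatorname{range}(A^\top)$. Symmetry gives $\mathbb E[HZ]=\mu v$. With $x=A^\top w$, the population risk is

$$\log2+\mathbb E\log\cosh(x^\top Z/2)-\mu\bar v^\top x/2 .$$

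The middle term has gradient $F(x)=\frac12\mathbb E[Z\tanh(x^\top Z/2)]$. This map is $\frac14$-Lipschitz, vanishes at zero, and is a positive multiple of $x$ elsewhere.

The regularized population minimizer $w_\lambda$ satisfies $\lambda\|w_\lambda\|^2\le2\log2$ and

$$A\{F(A^\top w_\lambda)-\mu\bar v/2\}=-\lambda w_\lambda .$$

The vector in braces lies in $\operatorname{range}(A^\top)$, so its norm is at most $\sqrt{2\lambda\log2}/\sigma_A$.

By strong convexity, $\lambda\|\widehat w-w_\lambda\|$ is at most the norm of the regularized empirical gradient at $w_\lambda$. That gradient has mean zero and second moment at most $\|A\|_{\rm F}^2/N$. Markov's inequality gives $\|\widehat w-w_\lambda\|\le\|A\|_{\rm F}/(\lambda\sqrt{N\zeta})$ with probability at least $1-\zeta$. On this event,

$$\|F(A^\top\widehat w)-\mu\bar v/2\|\le\varepsilon<\mu\chi_\star/2 .$$

Hence $A^\top\widehat w\ne0$. Normalizing the two vectors gives $\|h(\widehat w)-\bar v/\chi_\star\|\le4\varepsilon/(\mu\chi_\star)$. Finally,

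$$\chi=\bar v^\top h(\widehat w)=\chi_\star\Big(1-\tfrac12\|h(\widehat w)-\bar v/\chi_\star\|^2\Big)\ge\chi_\star-\frac{8\varepsilon^2}{\mu^2\chi_\star}.\qquad\square$$
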